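# Efficient Distributional Replication and the Number of Options It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract:** A payoff $\theta$ replicates $Y$ if $\theta(X)$ has the distribution of $Y$. Beare (2009) proved consistency for a sieve estimator of the cheapest such payoff, built from $o(n)$ options. We find the exact local asymptotic minimax replication error at every budget above the cheapest price. We assume iid pairs, continuous marginals, known linear prices and second moments. Under quadratic loss the constant is $(1-\xi)/6$, where $\xi$ is Chatterjee's correlation, plus the squared distance from the copula of $(X,Y)$ to the set of affordable copulas. Rules that hold $o(n)$ options, or use a sieve of VC-major dimension $o(\log n)$, are subject to a second constant. It is strictly larger whenever $(X,Y)$ has a density, and over all models the ratio of the two is unbounded. If $X$ has a bounded density relative to a known atomless law, both bounds are attained: the second with $m_n\gg\sqrt n$ options, and the first with $m_n\gg n$ options or with VC-major dimension $O(\log n)$.

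**Keywords and phrases:** distributional replication; local asymptotic minimax; sieve estimation; overparametrization.

**JEL classifications:** primary C14; secondary G11.

## 1 Introduction

Let $X$ be the gross return on a market index and $Y$ the gross return on a fund. An investor has observed $n$ pairs of returns and can spend $b$. She wants a payoff $\theta(X)$ whose distribution is as close as possible to that of $Y$. This paper determines how close she can come, and how complicated her portfolio must be.

Dybvig (1988) identified the cheapest payoff with a given distribution. Amin and Kat (2003) applied the idea to hedge funds, composing an estimated quantile function with an estimated distribution function. Beare (2009) dropped their monotonicity restriction. He minimized price over the members of a sieve that replicate the sample to within a tolerance $\lambda_n$, and proved consistency when the VC-major dimension grows more slowly than $n$. His proof bounds the replication error by $O(\lambda_n)$. For equally probable strike intervals his conditions force $\lambda_n\gg n^{-1/3}$. His Remark 3.11 leaves the trade-off between price and accuracy unresolved.

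We compute that trade-off exactly. The best error is of order $n^{-1/2}$, and there are two sharp constants. The first, $\Gamma(b)$, bounds the risk of every rule. The second, $\Gamma^\circ(b)$, bounds the risk of every rule with a small sieve, in a sense that includes all portfolios of $o(n)$ options. Under the conditions in the abstract, both are attained. So at budgets above Dybvig's price, when returns have a density, the usual restriction to fewer parameters than observations rules out efficiency.

The mechanism is diversification. Different replicating functions, estimated from the same data, make different errors. Cut the range of $X$ into short intervals and use a randomly chosen one of these functions on each. The distribution of the resulting payoff is nearly the average of theirs, so the errors are averaged too. With $m$ intervals the randomization adds an error of order $m^{-1/2}$, which is negligible when $m\gg n$. The main technical step is to prove that no rule can achieve such averaging in dimension $o(n)$.

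The closest lower bounds known to us are those of Balakrishnan (2026), who studies minimax rates for estimating an arbitrary transport map from a known source distribution. Here both marginals are unknown, the data are paired, a budget is imposed, and the constants are exact. Several of our ingredients are old. The local minimax criterion is that of Hájek (1972). Replacing a randomized decision by an oscillating deterministic one goes back to Dvoretzky, Wald and Wolfowitz (1951), and Yu (2018) uses oscillating maps to simulate from an unknown source. We also use shuffles (Mikusiński, Sherwood and Taylor, 1992), pairwise independent hashing (Carter and Wegman, 1979), and the quantile expansion of Bahadur (1966).

Section 2 defines and compares the two constants. Section 3 gives the lower bounds, section 4 constructs portfolios that attain them, and section 5 concludes. Proofs are in the appendix. Each numbered assumption remains in force once stated.

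## 2 Replication Risk

**Assumption 2.1.** The data are $n$ independent copies of a nonnegative pair $(X,Y)$. Under its law $P$, the marginal distribution functions $F$ and $G$ are continuous, and $EY^2<\infty$.

**Assumption 2.2.** A payoff is a Borel function $\theta:[0,\infty)\to[0,\infty)$. Its price is $p(\theta)=\int\theta\,d\nu$, where $\nu$ is a known measure with density $\zeta\in L^2(P^X)$ relative to $P^X$.

**Remark 2.1.** Beare allows arbitrary dependence between the two samples, and any price functional that is continuous in his pseudometric. A linear price need not have that continuity when payoffs are unbounded, so neither set of assumptions contains the other.

Fix $r\in\{1,2\}$. When the true law is $Q$, the loss is
$$M_r(\theta;Q)=\int\big|Q\{\theta(X)\le y\}-Q\{Y\le y\}\big|^r\,dQ^Y(y).$$
Beare's criterion is $M_1$, and $M_2$ is the Cramér–von Mises distance. Let $\mathcal U_\delta$ be the set of laws $Q\ll P$ with $|dQ/dP-1|\le\delta$.

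**Definition 2.1.** A *rule* is a sequence of payoffs $\hat\theta_n$, jointly measurable in $x$, the data and an independent randomization. Its *lower risk* is
$$\underline\rho=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \sup_{Q\in\mathcal U_\delta}n^{r/2}E_QM_r(\hat\theta_n;Q).$$
Its *upper risk* $\overline\rho$ is defined with $\limsup$ in place of $\liminf$. The rule *respects the budget* $b$ if, for each $\varepsilon>0$,
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{Q\in\mathcal U_\delta}{\Pr}_Q\{p(\hat\theta_n)>b+\varepsilon\}=0.$$

Put $U=F(X)$, $V=G(Y)$ and $\tilde\zeta=\zeta\circ F^{-1}$, where inverses denote quantile functions and $G^{-1}(0)=0$.

**Definition 2.2.** A *kernel* is a measurable function $K(u,v)$ on $[0,1]^2$ such that each $K(u,\cdot)$ is the distribution function of a law on $[0,1]$. Its price is
$$p(K)=\iint\tilde\zeta(u)G^{-1}(v)\,K(u,dv)\,du.$$
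We write $\mathcal K$ for the set of kernels with $\int K(u,v)\,du=v$ for all $v$, and $\mathcal K_b=\{K\in\mathcal K:p(K)\le b\}$.

The elements of $\mathcal K$ are copulas, written in conditional form. A payoff $\theta$ has the kernel $K_\theta(u,v)=1\{G(\theta(F^{-1}(u)))\le v\}$. The fund has the kernel $L(u,v)=P(V\le v\mid U=u)$.

Let $p_*=\min_{\mathcal K}p$, which is Dybvig's price. Let $\bar p=p(L)=E[\zeta(X)Y]$, which is the contingent claim value of the fund in the sense of Glosten and Jagannathan (1994). Define
$$S(K,v)=E\big(K(U,v)-1\{V\le v\}\big)^2=\int(K^2-2KL+L)\,du,$$
$$S^\circ(K,v)=E\big|K(U,v)-1\{V\le v\}\big|=\int(K-2KL+L)\,du.$$
With $\gamma_1=\sqrt{2/\pi}$ and $\gamma_2=1$, set
$$R(K)=\gamma_r\int_0^1S(K,v)^{r/2}dv,\qquad R^\circ(K)=\gamma_r\int_0^1S^\circ(K,v)^{r/2}dv.$$
For $b\ge p_*$, our two constants are
$$\Gamma(b)=\min_{K\in\mathcal K_b}R(K),\qquad \Gamma^\circ(b)=\min_{K\in\mathcal K_b}R^\circ(K).$$
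Let $\xi=6\iint L^2-2$ be the dependence coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021).

**Theorem 2.1.** *(i) The minima are attained, and $\Gamma\le\Gamma^\circ$. The function $\Gamma$ is convex, strictly decreasing on $[p_*,\bar p]$, and constant thereafter.*

*(ii) If $r=2$ and $b>p_*$, then*
$$\Gamma(b)=\frac{1-\xi}{6}+\min_{K\in\mathcal K_b}\iint(K-L)^2,$$
$$\Gamma^\circ(b)=\inf\big\{E|G(\theta(X))-G(Y)|:\ \theta(X)\sim Y,\ p(\theta)\le b\big\}.$$

*(iii) If $\zeta(X)$ has a continuous distribution function $F_\zeta$, then $\Gamma(p_*)=\Gamma^\circ(p_*)=R(K_{\theta_*})$, where $\theta_*=G^{-1}(1-F_\zeta(\zeta))$.*

**Remark 2.2.** Beare distinguishes two streams of the replication literature, one tracking a fund's returns and the other matching their distribution. Part (ii) joins them: $\Gamma^\circ$ is the smallest tracking error, on the rank scale, of an affordable replicating function. The floor $(1-\xi)/6$ equals $\int E\,\mathrm{Var}(1\{Y\le y\}\mid X)\,dG(y)$. The same expected conditional variance governs estimation of a mean when the covariate law is known (Zhang, Brown and Cai, 2019), although here that law is unknown.

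**Theorem 2.2.** *Suppose that $P\{Y=g(X)\}=0$ for every Borel $g$, as holds when $P$ has a density. Then $\Gamma(b)<\Gamma^\circ(b)$ for every $b>p_*$.*

**Remark 2.3.** Let $X$ and $Y$ be independent and $r=2$. Then $\Gamma^\circ\equiv1/3$, while $\Gamma(b)=1/6$ for $b\ge\bar p$. The gap is worth a doubling of the sample. If also $Y$ is uniform and $\tilde\zeta$ is affine and nonconstant, computing $\Gamma$ amounts to minimizing Chatterjee's coefficient given Spearman's, a problem solved by Ansari and Rockel (2025).

**Remark 2.4.** The ratio $\Gamma^\circ/\Gamma$ is unbounded. Let $r=2$, $X\sim U(0,1)$, $Y=1-X$ and $\zeta(x)=2(1-x)$. Then $p_*=1/3$ and $\bar p=2/3$. Take $b=2/3-t$ with $0<t<1/3$. The kernel $(1-3t)L+3tK_{\theta_*}$ gives $\Gamma(b)\le9t^2/2$. On the other hand, an affordable replicating function satisfies
$$t\le E[(\zeta(X)-1)(Y-\theta(X))]\le E|Y-\theta(X)|,$$
so $\Gamma^\circ(b)\ge t$.

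## 3 Lower Bounds for the Estimation of Replicating Functions

Our first bound places no restriction on the rule, which may even depend on $P$.

**Theorem 3.1.** *Every rule that respects a budget $b\ge p_*$ has $\underline\rho\ge\Gamma(b)$.*

The second bound applies to sieves of limited complexity.

**Definition 3.1.** A sequence of sets of payoffs $\Theta_n$ is *small* if, for each $\eta>0$, there are subspaces of $L^2(P^X)$ of dimension $o(n)$ with the following property. For large $n$, every indicator $1\{\theta\le y\}$ with $\theta\in\Theta_n$ and $y\in\mathbb R$ is within $\eta$ of a $[0,1]$-valued element of the $n$th subspace.

A *portfolio with $m$ strikes* is a continuous payoff that is affine between $m$ breakpoints. It can be formed from bonds, the index and $m$ calls. The *VC-major dimension* of $\Theta_n$ is the VC-dimension of the class of sets $\{\theta>y\}$.

**Theorem 3.2.** *Suppose a rule respects a budget $b\ge p_*$ and takes values in a small sieve. Then $\underline\rho\ge\Gamma^\circ(b)$. The following sieves are small:*

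*(i) all portfolios with at most $m_n=o(n)$ strikes, wherever the strikes are placed;*

*(ii) every sieve of VC-major dimension $o(\log n)$.*

**Remark 3.1.** Case (i) covers every rule that uses Beare's option sieve, whatever its criterion or tuning. It also covers strikes chosen from the data.

**Remark 3.2.** The usual local minimax argument fixes the functional to be estimated. Here the rule chooses the functional after seeing the data, from a family of growing dimension. We therefore bound the curvature of the log posterior along all bounded directions at once. This needs no Bernstein–von Mises theorem, and it works for every dimension of order $o(n)$.

## 4 Efficient Replication Using Options

To place strikes we need a reference distribution.

**Assumption 4.1.** There is a known atomless probability measure $\mu$ on $[0,\infty)$ such that $P^X\le C\mu$ for some unknown $C<\infty$.

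For a given $P$ this is no restriction, since $\mu=P^X$ is allowed. A single heavy-tailed $\mu$, such as the half-Cauchy law, covers all lognormal distributions.

Suppose $m=m_n\gg\sqrt n$. By discarding strikes we may take $m$ even and at most $n^2$. Strikes $s_1<\dots<s_m$, with $s_0=0$ and $s_{m+1}=\infty$, divide $[0,\infty)$ into cells. We use two designs.

- In the *plain design*, all cells have equal $\mu$-probability.
- In the *spliced design*, the cells $B_j=[s_{2j},s_{2j+1})$, $0\le j\le m/2$, have equal $\mu$-probability. The other cells, called *gaps*, share a total probability of $n^{-2}$.

Choose integers $k=k_n\to\infty$ with $k\le\log\log n$ and $k\sqrt n/m\to0$. Let $\ell=1$ in the plain design. In the spliced design, let $\ell$ be the largest power of two not exceeding $k$.

Write $I_i=((i-1)/k,i/k]$. A permutation $\sigma$ of $\{1,\dots,k\}$ defines a *shuffle* of $(0,1]$, also written $\sigma$, which translates each $I_i$ onto $I_{\sigma(i)}$. Its kernel is $K_\sigma(u,v)=1\{\sigma(u)\le v\}$. A *menu* is a list $(\sigma_1,\dots,\sigma_\ell)$, with kernel $\ell^{-1}\sum_lK_{\sigma_l}$.

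Given a sample of size $N$, let $\hat G$ be the empirical distribution function of $Y$, and put
$$\hat F(x)=\frac{1+\#\{i:X_i\le x\}}{N+1},\qquad\tau=N^{-2/5},\qquad\vartheta_\sigma(x)=\hat G^{-1}\big(\min\{\sigma(\hat F(x)),1-\tau\}\big).$$
Let $\theta_\sigma$ be the portfolio that interpolates $\vartheta_\sigma$ at $s_0,\dots,s_m$ and is constant beyond $s_m$. The rule has two steps.

*Step 1: choose a menu from the first $n_0=\lceil n/\log n\rceil$ observations.* For $u\in I_i$ set
$$\hat L(u,v)=\min\Big\{1,\ \frac{k}{n_0}\#\{j\le n_0:\hat F(X_j)\in I_i,\ \hat G(Y_j)\le v\}\Big\}.$$
Define $\hat R$ by substituting $\hat L$ for $L$ in the integral formula for $R$. Give each menu the price $\hat p=\ell^{-1}\sum_lp(\theta_{\sigma_l})$. Among menus with $\hat p\le\max\{b,\min\hat p\}$, select the first that minimizes $\hat R$.

*Step 2: recompute the selected payoffs from the remaining observations.* In the plain design, output $\theta_{\sigma_1}$.

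In the spliced design, let $q$ be the least power of two with $q\ge n^2$, and label the cells $B_j$ by distinct elements $x_j$ of the field $\mathbb F_q$. Fix a map $\lambda:\mathbb F_q\to\{1,\dots,\ell\}$ with fibers of equal size. Draw $A,A'$ independently and uniformly from $\mathbb F_q$. The labels $W_j=\lambda(Ax_j+A')$ are then uniform and pairwise independent. Output the portfolio that equals $\theta_{\sigma_{W_j}}$ on $B_j$ and is affine on the gaps.

We also consider a *step version* of the spliced rule, which outputs $\vartheta_{\sigma_{W_j}}$ on $B_j$ and on the gap that follows it. None of these rules uses knowledge of $P$.

**Theorem 4.1.** *Let $b>p_*$. The rules in (i)–(iii) respect the budget $b$.*

*(i) If $m_n/\sqrt n\to\infty$, the plain rule has $\overline\rho\le\Gamma^\circ(b)$.*

*(ii) If $m_n/n\to\infty$, the spliced rule has $\overline\rho=\Gamma(b)$.*

*(iii) If $m_n/n\to\infty$, the step version has $\overline\rho=\Gamma(b)$ and takes values in a sieve of VC-major dimension $O(\log n)$.*

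*(iv) If $\zeta(X)$ has a continuous distribution and $m_n/\sqrt n\to\infty$, the plain rule run with budget parameter zero respects the budget $p_*$ and has $\overline\rho=\Gamma(p_*)$.*

**Remark 4.1.** Part (iv) concerns Beare's own problem of cheapest replication. It replaces an error guarantee slower than $n^{-1/3}$ by the rate $n^{-1/2}$ with the optimal constant. It requires no smoothness of $F$, $G$ or $\zeta$.

The condition $m_n\gg\sqrt n$ cannot be replaced by one of smaller order.

**Theorem 4.2.** *Suppose that $F$ is twice continuously differentiable with $|F''(x)|\le C(1+x)^{-4}$, and that $P$ dominates a positive multiple of Lebesgue measure on some rectangle. Then every rule using at most $m_n=o(\sqrt n)$ strikes has $\underline\rho=\infty$.*

Nondegenerate bivariate lognormal laws satisfy these hypotheses. For $b>p_*$, the optimal risk among rules that respect the budget is therefore as follows.

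| Complexity allowed | Optimal risk |
|---|---|
| $m_n\ll\sqrt n$ strikes, under the hypotheses of Theorem 4.2 | $\infty$ |
| $\sqrt n\ll m_n\ll n$ strikes | $\Gamma^\circ(b)$ |
| $m_n\gg n$ strikes, or no restriction | $\Gamma(b)$ |
| Any sieve of VC-major dimension $o(\log n)$ | at least $\Gamma^\circ(b)$ |
| A suitable sieve of VC-major dimension $O(\log n)$ | $\Gamma(b)$ |

## 5 Conclusion

The attainable accuracy of distributional replication improves with the budget until the budget reaches the contingent claim value of the fund. When returns have a density, full efficiency above Dybvig's price cannot be achieved with $o(n)$ options. Where few strikes are traded relative to the sample size, $\Gamma^\circ$ is thus the relevant lower bound.

We have not treated the boundary cases $m_n\asymp\sqrt n$ and $m_n\asymp n$, serial dependence, or the rate at which the price approaches the budget. The proof of Theorem 3.2 uses rough perturbations of $P$, and we make no claim about the number of strikes needed when the neighborhoods are restricted by smoothness conditions.

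## A Mathematical Appendix

Identify a kernel $K$ with the measure $du\,K(u,dv)$, and write $K_i\to K$ for weak convergence. The set of kernels is compact, and $\mathcal K$ is closed. If $K_i\to K\in\mathcal K$, then
$$\int g(u)K_i(u,v)\,du\to\int g(u)K(u,v)\,du\qquad\text{for all }g\in L^1,\ v\in[0,1].\tag{A.1}$$
For continuous $g$ this holds because horizontal lines are null for the limit, and the general case follows by approximation. We record three consequences for such a sequence.

First, $R^\circ(K_i)\to R^\circ(K)$.

Second, $p(K)=\int_0^\infty\int\tilde\zeta(u)[1-K(u,G(y))]\,du\,dy$, so Fatou's lemma gives $\liminf p(K_i)\ge p(K)$. On $\mathcal K$ itself $p$ is continuous: approximate $\tilde\zeta$ and $G^{-1}$ in $L^2$ by continuous functions and apply Cauchy–Schwarz. Note also that $p(K_\theta)\le p(\theta)$ for every payoff.

Third, let $\mathcal A_j$ be generated by the dyadic grid of mesh $2^{-j}$ in $(U,V)$, and put
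$$\Phi_j(K)=\gamma_r\int_0^1\big\|E[K(U,v)-1\{V\le v\}\mid\mathcal A_j]\big\|^r\,dv,$$
where $\|\cdot\|$ is the norm of $L^2(P)$. Then $\Phi_j(K_i)\to\Phi_j(K)$. By martingale convergence $\Phi_j\uparrow R$. Hence $R$ is lower semicontinuous on $\mathcal K$, and by compactness
$$\min_{\mathcal K_b}\Phi_j\uparrow\Gamma(b).\tag{A.2}$$

**Lemma A.1.** *Every $K\in\mathcal K$ is the weak limit, as $k\to\infty$, of kernels of shuffles of order $k$. If also $\ell\to\infty$, it is the $L^2$ limit of kernels of menus.*

*Proof.* For the first claim, take the rank permutation of $k$ independent draws from $K$ and apply the Glivenko–Cantelli theorem.

For the second, let $\Pi_k$ average over $u\in I_i$. The masses that $K$ gives to the squares $I_i\times I_j$, multiplied by $k$, form a doubly stochastic matrix. By Birkhoff's theorem, some mixture $K'$ of shuffle kernels agrees with $\Pi_kK$ at every $v=j/k$. Monotonicity in $v$ gives $\iint|K'-\Pi_kK|\le1/k$, and $\Pi_kK\to K$ in $L^2$. The average of $\ell$ independent draws from the mixture has expected squared distance at most $1/\ell$ from $K'$. □

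**Proof of Theorem 2.1.** Attainment follows from the continuity properties above. We have
$$S^\circ-S=\int K(1-K)\,du,\qquad S=\int(K-L)^2du+\int L(1-L)\,du.$$
Since $S^{1/2}$ is the norm of an affine function of $K$, the functional $R$ is convex. Its unique unconstrained minimizer is $L$. This proves (i).

The first formula in (ii) follows from $\iint L(1-L)=(1-\xi)/6$. For the second, note that $R^\circ(K_\theta)=E|G(\theta(X))-V|$ when $r=2$. Mix a minimizer with a small amount of a cheapest kernel to make its price less than $b$. Then approximate it by shuffles, whose payoffs $G^{-1}\circ\sigma\circ F$ replicate $Y$.

For (iii), let $Y'\sim Y$. Then $E[\zeta(X)Y']=\int_0^\infty\int_0^\infty\Pr\{\zeta(X)>s,Y'>t\}\,ds\,dt$, which is minimized only at the lower Fréchet bound. When $F_\zeta$ is continuous this forces $Y'=\theta_*(X)$ almost surely. So $\mathcal K_{p_*}=\{K_{\theta_*}\}$, and this kernel takes only the values 0 and 1. □

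**Proof of Theorem 2.2.** Let $K$ attain $\Gamma^\circ(b)$. If $\iint K(1-K)>0$, then $R(K)<R^\circ(K)$ and we are done. Otherwise $K(U,v)=1\{W\le v\}$, where $W$ is a uniform variable that is a function of $U$. By hypothesis $P\{W=V\}=0$. The function $S(K,\cdot)$ is continuous, with integral $E|W-V|>0$. It is therefore bounded away from zero on a compact interval in $(0,1)$.

Divide that interval into pieces $I$ of equal length $t$. On at least half of them $G^{-1}$ oscillates by at most $Ct$, with $C$ independent of $t$. Call these pieces good. Define $K'\in\mathcal K$ by replacing $W$, whenever it falls in a good $I$, with an independent uniform draw from $I$.

For an integrable function $a$, let $\omega_t(a)=\sum_I\int_I|a-\bar a_I|$, where $\bar a_I$ is the mean of $a$ on $I$. Then $\omega_t(a)\to0$ as $t\to0$. With $a_1(w)=E[\zeta(X)\mid W=w]$,
$$|p(K')-p(K)|\le Ct\,\omega_t(a_1)=o(t).$$

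For $v=\inf I+zt$ in a good $I$,
$$S(K',v)-S(K,v)=-tz(1-z)-2E\big[1\{W\in I\}(z-1\{W\le v\})L(U,v)\big].$$
Replacing $L(U,v)$ by $L(U,W)$ changes the expectation by at most $P\{W\in I,V\in I\}$. The factor multiplying $L$ has mean zero. So after the replacement the expectation is at most $\int_I|a_2-\bar a_{2,I}|$ in absolute value, where $a_2(w)=E[L(U,W)\mid W=w]$. Integrated over $v$, the absolute values of these expectations total at most
$$t\big[P\{|V-W|\le t\}+\omega_t(a_2)\big]=o(t).$$
The terms $-tz(1-z)$ total $-t^2/6$ on each good piece, and the number of good pieces is of order $1/t$.

The tangent inequality for the concave function $s^{r/2}$ now gives $R(K')\le R(K)-ct+o(t)$ for some $c>0$. Because $b>p_*$, mixing $K'$ with a cheapest kernel, with weight $o(t)$, restores the budget. By convexity this raises $R$ by at most $o(t)$. Hence $\Gamma(b)<R(K)=\Gamma^\circ(b)$. □

Below, $Z$ is standard normal, so that $E|Z|^r=\gamma_r$.

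**Lemma A.2.** *Let $s$ have a density proportional to $e^{-\varphi}$ on $[c-A,c+A]$, where $\varphi''\le\Lambda$ and $\Lambda>0$. For bounded nondecreasing $w$,*
$$Ew(|s-c|)\ge E\big[w(|Z|/\sqrt\Lambda)\ \big|\ |Z|\le A\sqrt\Lambda\big].$$

*Proof.* The function $e^{-\varphi(c+x)+\Lambda x^2/2}$ is log-convex, hence convex. Its even part is therefore nondecreasing in $|x|$. Up to a constant, that even part is the likelihood ratio of $|s-c|$ to the truncated half-normal law. Chebyshev's association inequality completes the proof. □

Write $f_{\theta,v}=K_\theta(U,v)-1\{V\le v\}$, and let $Qf$ denote the expectation of $f$ under $Q$. For $Q\in\mathcal U_\delta$, the substitution $y=G^{-1}(v)$ gives
$$M_r(\theta;Q)\ge(1-\delta)\int_0^1|Qf_{\theta,v}|^r\,dv.\tag{A.3}$$

**Lemma A.3.** *Let $H_n\subset L^2(P)$ be subspaces of dimension $D_n=o(n)$. Put*
$$\mathcal G_n=\{g\in H_n:|g|\le1\},\qquad J_n(f)=\max_{g\in\mathcal G_n}(2Pfg-Pg^2)=\|f\|^2-\operatorname{dist}(f,\mathcal G_n)^2.$$
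*For each $\delta\in(0,1/2)$ there are priors for $Q$ on $\mathcal U_\delta$ under which every rule satisfies*
$$n^{r/2}EM_r(\hat\theta_n;Q)\ge(1-2\delta)^3\gamma_r\,E\int_0^1J_n(f_{\hat\theta_n,v})^{r/2}dv-o(1).$$

*Proof.* After discarding one null set, we may treat the elements of $H_n$ as functions.

*The prior.* Let $a=\delta/5$. Choose $\psi\in C^2$ with bounded first and second derivatives, with $|\psi|\le2a$, and with $\psi(x)=x$ for $|x|\le a$. For $h\in H_n$ define $Q_h\in\mathcal U_\delta$ by
$$\frac{dQ_h}{dP}=\frac{1+\psi(h)}{z(h)},\qquad z(h)=1+P\psi(h).$$
Choose $t_n\to\infty$ with $t_nD_n/n\to0$. Let $h$ be centered Gaussian on $H_n$, with covariance $t_n/n$ times the identity. Then $E\|h\|^2\to0$.

Let $P_n$ be the empirical measure. The class $\mathcal G_n$ lies in the unit ball of a $D_n$-dimensional subspace of $L^2(Q_h)$, so its Rademacher complexity is at most $\sqrt{D_n/n}$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
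$$E\sup_{g\in\mathcal G_n}|P_ng^2-Q_hg^2|=O(\sqrt{D_n/n}).$$
Also $EP_n\{|h|>a/2\}\le2EP\{|h|>a/2\}\to0$. Hence there are $e_n\to0$ for which the following event $\mathcal E_n$ has probability tending to one:
$$\|h\|\le e_n,\qquad(P+P_n)\{|h|>a/2\}\le e_n,\qquad P_ng^2\le(1+5a)\|g\|^2+e_n\ \text{ for all }g\in\mathcal G_n.$$

*The posterior along a line.* Fix $\eta>0$ and $T<\infty$, and let $w(x)=\min\{|x|,T\}^r$. Fix the data. Take any $f$ with $|f|\le1$ and any $g\in\mathcal G_n$ with $Pfg\ge\eta$, so that $\|g\|\ge\eta$. Write $h=h_s=h_\perp+sg$ with $h_\perp$ orthogonal to $g$. Given $h_\perp$, the posterior density of $s$ is proportional to $e^{-\varphi(s)}$, where
$$\frac{\varphi(s)}n=\frac{\|g\|^2s^2}{2t_n}-P_n\log(1+\psi(h_s))+\log z(h_s).$$

For large $n$, every point of this line that lies in $\mathcal E_n$ has $|s|\le e_n/\eta\le a/8$. Suppose there is such a point $s^*$. For $|s|\le3a/8$ we have $\{|h_s|>a\}\subset\{|h_{s^*}|>a/2\}$. So $\psi$ acts as the identity outside a set of $P$- and $P_n$-measure at most $e_n$. Put $\chi(s)=P[f(1+\psi(h_s))]$. Differentiating, and using $(\log z)''\le z''/z$, we find that on $|s|\le3a/8$,
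$$\frac{\varphi''}{n}\le\Lambda:=\frac{1+5a}{(1-a)^2}\|g\|^2+\frac1{t_n}+Ce_n,\qquad\chi'\ge\kappa:=Pfg-Ce_n.$$
Here $C$ depends only on $\psi$ and $a$.

Let $c$ minimize $|\chi|$ on $[-a/8,a/8]$. On that interval,
$$|Q_{h_s}f|\ge\frac{|\chi(s)|}{1+2a}\ge\frac{\kappa|s-c|}{1+2a}.$$
The interval $[c-a/4,c+a/4]$ contains $[-a/8,a/8]$ and is contained in $[-3a/8,3a/8]$. Apply Lemma A.2 on it. Since $(1-a)(1+2a)^{-1}(1+5a)^{-1/2}\ge1-2\delta$, we obtain
$$E[w(\sqrt n\,Q_hf)\mid\text{data},h_\perp]\ge Ew\Big((1-2\delta)\frac{Pfg}{\|g\|}Z\Big)-o(1)-2T^r\Pr(\mathcal E_n^c\mid\text{data},h_\perp).$$
The $o(1)$ is deterministic and uniform in $f$ and $g$. If the line misses $\mathcal E_n$, the inequality is trivial.

*Conclusion.* Integrate out $h_\perp$. The last term becomes $2T^r\Pr(\mathcal E_n^c\mid\text{data})$, which does not depend on $f$ or $g$. We may therefore let $f$ and $g$ depend on the data and on the randomization.

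Take $f=f_{\hat\theta_n,v}$. If $J_n(f)\ge2\eta$, the maximizer $g$ satisfies $Pfg\ge\eta$ and $(Pfg/\|g\|)^2\ge J_n(f)$. If $J_n(f)<2\eta$, omitting this $v$ loses at most $(2\eta)^{r/2}$. Integrate over $v$ and the data, and use (A.3). Finally let $T\to\infty$ and $\eta\to0$ after $n\to\infty$. This is legitimate because $J_n\le1$ and the priors do not depend on $T$ or $\eta$. □

**Proof of Theorem 3.1.** We may assume $\underline\rho<\infty$. Put
$$\Theta(\varepsilon)=\{\theta:p(\theta)\le b+\varepsilon,\ M_1(\theta;P)\le\varepsilon\}.$$
By (A.3), $M_1(\theta;P)\le2M_1(\theta;Q)+\delta$ for $Q\in\mathcal U_\delta$ and $\delta<1/2$. Fix $\varepsilon$, take $\delta$ small, and pass to a subsequence attaining the $\liminf$ in Definition 2.1. Then eventually $\Pr_Q\{\hat\theta_n\in\Theta(\varepsilon)\}\ge1-\varepsilon$ for all $Q\in\mathcal U_\delta$.

Apply Lemma A.3 with $H_n$ equal to the fixed space of $\mathcal A_j$-measurable functions. Then $J_n(f)=\|E[f\mid\mathcal A_j]\|^2$. Letting $\delta\to0$ gives
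$$\underline\rho\ge(1-\varepsilon)\inf_{\theta\in\Theta(\varepsilon)}\Phi_j(K_\theta).\tag{A.4}$$

Suppose $\theta_i\in\Theta(\varepsilon_i)$ with $\varepsilon_i\to0$. Since $M_1(\theta;P)=\int|\int K_\theta(u,v)\,du-v|\,dv$, every limit point of $K_{\theta_i}$ lies in $\mathcal K$. By lower semicontinuity of price it lies in $\mathcal K_b$. Thus (A.4) yields $\underline\rho\ge\min_{\mathcal K_b}\Phi_j$, and (A.2) completes the proof. □

**Proof of Theorem 3.2.** Fix $\eta>0$. Let $H_n$ be spanned by the subspace in Definition 3.1, regarded as functions of $X$, and by the step functions of $V$ on a grid of mesh at most $\eta^2$. For $\theta\in\Theta_n$ and almost every $v$, the function $f_{\theta,v}$ is within $2\eta$ of a difference of two $[0,1]$-valued elements of $H_n$. Hence
$$J_n(f_{\theta,v})\ge\|f_{\theta,v}\|^2-4\eta^2=S^\circ(K_\theta,v)-4\eta^2.$$
The previous proof now gives (A.4) with $R^\circ-(2\eta)^r$ in place of $\Phi_j$. Since $R^\circ$ is continuous at points of $\mathcal K$, we obtain $\underline\rho\ge\Gamma^\circ(b)-(2\eta)^r$. Let $\eta\to0$.

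In case (i), each set $\{\theta\le y\}$ is a union of at most $m_n+1$ intervals. Use the step functions on $\lceil2(m_n+1)/\eta^2\rceil$ intervals of equal $P^X$-probability.

In case (ii), a class of sets of VC-dimension $\mathcal V$ has an $\eta$-net in $L^2(P^X)$ of size at most $\exp(C_\eta\mathcal V)$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). The net may be taken to consist of indicators. Its span has dimension $n^{o(1)}$. □

For the upper bounds, a diagonal argument shows that it suffices to consider sequences $Q=Q_n\in\mathcal U_{\delta_n}$ with $\delta_n\to0$. A subscript $Q$ marks an object computed under $Q$, with $\nu$ held fixed. Along such a sequence,
$$\iint(L_Q-L)^2\to0,\qquad\sup_{K\in\mathcal K}|p_Q(K)-p(K)|\to0.\tag{A.5}$$
To see this, put $\phi_1=F\circ F_Q^{-1}$ and $\phi_2=G\circ G_Q^{-1}$. These are bi-Lipschitz bijections of $[0,1]$ whose derivatives tend to one in $L^\infty$. Composition with them converges strongly to the identity on $L^2$, since the operators are uniformly bounded and converge on continuous functions. Almost everywhere,
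$$\tilde\zeta_Q=\phi_1'\cdot(\tilde\zeta\circ\phi_1),\qquad G_Q^{-1}=G^{-1}\circ\phi_2,\qquad L_Q=L(\phi_1,\phi_2)+O(\delta_n).$$
So all three converge in $L^2$, and Cauchy–Schwarz gives (A.5).

**Lemma A.4.** *Construct $\theta_\sigma$ from $N$ observations, where $n_0\le N\le n$. Put $U_i=F_Q(X_i)$ and $V_i=G_Q(Y_i)$. Then*
$$Q\{\theta_\sigma(X)\le G_Q^{-1}(v)\}-v=-\frac1N\sum_{i=1}^N\big(K_\sigma(U_i,v)-1\{V_i\le v\}\big)+\epsilon_\sigma(v),$$
*where $\max_\sigma E\int\epsilon_\sigma^2\,dv=o(1/N)$. Moreover, in probability,*
$$\max_\sigma\|\theta_\sigma-G_Q^{-1}\circ\sigma\circ F_Q\|_{L^2(Q^X)}\to0.$$
*Both statements also hold with $\vartheta_\sigma$ in place of $\theta_\sigma$.*

*Proof.* Let $\alpha$ and $\beta$ be the uniform empirical processes of the $U_i$ and the $V_i$. Consider the event on which $\|\alpha\|_\infty,\|\beta\|_\infty\le\log N$ and
$$|\alpha(s)-\alpha(t)|\le N^{-1/5}\quad\text{whenever }|s-t|\le2N^{-1/2}\log N.$$
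By Bernstein's inequality on a grid of mesh $1/N$, and monotonicity between grid points, its complement has probability $O(N^{-2})$. Since $|\epsilon_\sigma|\le2$, we may work on this event.

Put $U_{(0)}=0$ and $U_{(N+1)}=1$. Then $\Upsilon(t):=Q\{\hat F(X)\le t\}=U_{(\lfloor(N+1)t\rfloor)}$. The empirical distribution function of the $U_i$ at $\Upsilon(t)$ is $t+O(1/N)$. Hence, uniformly in $t$,
$$\Upsilon(t)=t-N^{-1/2}\alpha(t)+O(N^{-7/10}).$$
Write $\{u:\sigma(u)\le t\}=\bigcup_{i\le k}(a_i,b_i(t)]$, where $a_i=(i-1)/k$. The $b_i$ are 1-Lipschitz, and $\sum_i(b_i(t)-a_i)=t$. For $y\ge0$, let $v=G_Q(y)$ and $\hat v=\hat G(y)=v+N^{-1/2}\beta(v)$.

Suppose first that $\hat v<1-\tau$. Then
$$\begin{aligned}Q\{\vartheta_\sigma\le y\}&=\sum_i[\Upsilon(b_i(\hat v))-\Upsilon(a_i)]\\&=v+N^{-1/2}\Big[\beta(v)-\sum_i\big(\alpha(b_i(v))-\alpha(a_i)\big)\Big]+O(kN^{-7/10}),\end{aligned}$$
which is the required expansion. The set $\{\vartheta_\sigma\le y\}$ is a union of at most $k$ intervals. Interpolation changes it only within at most $4k$ cells, whose total probability is $O(k/m)=o(n^{-1/2})$.

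Suppose next that $\hat v\ge1-\tau$. Then both payoffs are everywhere at most $y$, and $1-v\le2\tau$. So $\epsilon_\sigma(v)=O(\tau)$ on a set of length at most $2\tau$. This contributes $O(\tau^3)=o(1/N)$, which proves the first claim.

For the second claim, let $\Delta(y)$ be the $Q$-probability that exactly one of $\theta_\sigma$ and $G_Q^{-1}\circ\sigma\circ F_Q$ exceeds $y$. In the first case above,
$$\Delta(y)=O(kN^{-1/2}\log N+k/m)=o(\tau),\qquad 1-v\ge\tau/2.$$
In the second case, $\Delta(y)=1-v\le2\tau$. So for large $n$ we have $\Delta(y)\le2\min\{\tau,1-G(y)\}$, uniformly in $\sigma$. Since $(x-x')^2\le|x^2-x'^2|$ for $x,x'\ge0$, the squared distance is at most $\int_0^\infty2y\Delta(y)\,dy$. This tends to zero by dominated convergence, because $EY^2<\infty$. The argument for $\vartheta_\sigma$ simply omits the interpolation. □

**Proof of Theorem 4.1.** *Selection.* Lemma A.4, Cauchy–Schwarz and (A.5) give, for either subsample,
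$$\max_\sigma|p(\theta_\sigma)-p(K_\sigma)|=o_p(1).\tag{A.6}$$
The same holds for $\vartheta_\sigma$.

The joint and marginal empirical distribution functions are uniformly within $O_p(n_0^{-1/2})$ of their means, and copulas are Lipschitz. So $\|\hat L-\Pi_kL_Q\|_\infty=O_p(kn_0^{-1/2})$. By (A.5), $\hat L\to L$ in $L^2$ in probability. Replacing $L$ by $L'$ changes $R(K)$ by at most $(\iint|L-L'|)^{r/2}$. Thus $\hat R\to R$ in probability and $R_Q\to R$, both uniformly in $K$.

Let $\hat K$ be the kernel of the selected menu. By (A.6) and Lemma A.1, $\min\hat p\to p_*$ in probability. Therefore $p(\hat K)\le\max\{b,p_*\}+o_p(1)$.

Let $b>p_*$. Mixing a minimizer with a cheapest kernel gives $K\in\mathcal K$ with $p(K)<b$ and $R(K)\le\Gamma(b)+\varepsilon$. When $\ell\to\infty$, Lemma A.1 supplies menus converging to $K$ in $L^2$. These are eligible in Step 1 with probability tending to one. Hence $R(\hat K)\le\Gamma(b)+o_p(1)$.

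When $\ell=1$, argue in the same way with $R^\circ$ and weak approximation, noting that $R=R^\circ$ on shuffles. This gives $R(\hat K)\le\Gamma^\circ(b)+o_p(1)$.

In case (iv), $p(\hat K)\to p_*$ in probability. Compactness and uniqueness of the cheapest kernel imply $\hat K\to K_{\theta_*}$. So $R(\hat K)=R^\circ(\hat K)\to\Gamma(p_*)$ in probability.

*Splicing.* Condition on all the data. Up to an error $O(n^{-2})$ from the gaps,
$$Q\{\hat\theta_n\le y\}=\sum_jQ\big(B_j\cap\{\theta_{\sigma_{W_j}}\le y\}\big).$$
The mean of this sum is $\ell^{-1}\sum_lQ\{\theta_{\sigma_l}\le y\}+O(n^{-2})$. By pairwise independence, its variance is at most
$$\sum_jQ^X(B_j)^2=O(1/m)=o(1/n).$$

Prices are handled in the same way. All the payoffs are bounded by $\hat G^{-1}(1-\tau)=O_p(\tau^{-1/2})$, and the gaps have $\nu$-measure $O(1/n)$. The gaps therefore contribute $o_p(1)$. The variance of $\sum_j\int_{B_j}\theta_{\sigma_{W_j}}d\nu$ is at most
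$$\max_j\int_{B_j}\zeta^2dP^X\cdot\max_l\|\theta_{\sigma_l}\|_{L^2(P^X)}^2=o_p(1).$$
With (A.6), this gives $p(\hat\theta_n)=p(\hat K)+o_p(1)$. The same conclusion holds for the step version, and directly from (A.6) for the plain rule. So the budgets are respected.

*Risk.* Condition on the first subsample, and put $N=n-n_0$. By Lemma A.4 and the variance bound above, the replication error at level $v$ equals
$$-\frac1N\sum_i\big(\hat K(U_i,v)-1\{V_i\le v\}\big)$$
plus a remainder whose integrated second moment is $o(1/n)$. The summands are iid, centered and bounded by one, with variance $S_Q(\hat K,v)$. By Lindeberg's theorem and uniform integrability, the $r$th absolute moment of their normalized sum is $\gamma_rS_Q(\hat K,v)^{r/2}+o(1)$, uniformly over such laws. Since $N/n\to1$, Minkowski's inequality gives
$$n^{r/2}E_QM_r(\hat\theta_n;Q)=E\,R(\hat K)+o(1).$$
As $R$ is bounded, the upper bounds follow. Theorem 3.1 gives the stated equalities.

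*VC-major dimension.* The step version lies in the class of functions obtained by choosing one of at most $q^2\le4n^4$ label sequences, together with $\ell$ functions that are each monotone on at most $k$ intervals covering $[0,\infty)$. A union of $k$ intervals picks out at most $(d+1)^{2k}$ subsets of $d$ points. So if the sets $\{\theta>y\}$ shatter $d$ points, then
$$2^d\le4n^4(d+1)^{2k\ell}.$$
Since $k\ell\le(\log\log n)^2$, this forces $d=O(\log n)$. □

**Proof of Theorem 4.2.** Fix $\delta<1/2$ and $m\ge1$. Let $N=Am$, where the integer $A\ge2$ will be chosen later. Let $F_N$ interpolate $F$ linearly at the points $i/(N-i)$, $0\le i<N$, and jump to one at the last of them. The bound on $F''$ gives $\|F-F_N\|_\infty\le C_1N^{-2}$.

Let $\theta$ be a portfolio with at most $m$ strikes, and let $T$ be the distribution function of $\theta(X)$ when $X\sim F_N$. Since each $\{\theta\le y\}$ is a union of at most $m+1$ intervals,
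$$\sup_y|T(y)-P\{\theta(X)\le y\}|\le\frac{4C_1}{A^2m}.$$
Moreover, $T$ is a mixture of at most $2N$ uniform laws and atoms. It is therefore piecewise affine with at most $4N$ breakpoints.

Let $E_1\times E_2$ be the rectangle in the hypothesis. Divide $E_2$ into $J=8N$ equal intervals. On the $j$th, place a translate $\beta_j$ of a fixed smooth bump, with height and width both scaled by $1/J$. For a small enough bump, depending on $\delta$ but not on $J$, and for any signs $\omega_j$, the law
$$dQ=dP+1_{E_1}(x)\sum_j\omega_j\beta_j'(y)\,dx\,dy$$
belongs to $\mathcal U_\delta$. It has $Q^X=P^X$ and $G_Q=G+|E_1|\sum_j\omega_j\beta_j$.

On its interval, $|E_1|\beta_j$ is at $L^1$ distance $c_1J^{-2}$ from the affine functions. By the triangle inequality, one choice of $\omega_j$ puts $G_Q$ at least that far from them. Make this choice for every $j$. It does not depend on $\theta$.

The function $T$ is affine on at least half of the intervals. Hence
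$$\int_{E_2}|Q\{\theta(X)\le y\}-G_Q(y)|\,dy\ge\frac1m\Big(\frac{c_1}{16A}-\frac{4C_1|E_2|}{A^2}\Big).$$
Choose $A$ so that the right side is positive. On $E_2$, the law $Q^Y$ dominates a fixed multiple of Lebesgue measure. So $M_1(\theta;Q)\ge c/m$ for every such $\theta$, with $c>0$ independent of $m$. Since $M_2\ge M_1^2$, the theorem follows. □
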